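# The Decidable Extensions of Polyregular Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopez and Stefański designed a language of for-programs whose first-order Hoare triples are decidable. We determine exactly which libraries of total string-to-string functions can be added to it. Verification remains decidable if and only if the library effectively preserves, under preimage, the languages built from some set of finite simple groups and some effective algebra of character predicates. Otherwise, the valid triples are not even recursively enumerable. Among finitely supported functions, every recursively enumerable, division-closed set of finite simple groups gives a different maximal decidable extension, and every decidable library lies in one of these. For all these libraries, regular contracts give a complete and decidable method of modular verification, provided that calls are treated as independent choices. Finally, a new repetition-free iterator over tuples of positions keeps verification decidable exactly when it is polyregular.

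## 1 Introduction

Programs that process strings rely on libraries, and a verifier for such programs has to choose which library functions it supports. In this paper, we study that choice for Hoare triples $\{\varphi\}\,P\,\{\psi\}$, where $\varphi$ and $\psi$ are first-order sentences on words. Such a triple is valid if $P$ maps every word satisfying $\varphi$ to a word satisfying $\psi$.

**For-programs.** Lopez and Stefański [12] proved that validity is decidable for a Python-like language with nested loops, nested lists and function calls. Its programs compute the star-free polyregular functions [3]. The language has seven restrictions, most of which are justified by separate undecidability arguments. This leaves open where the boundary lies: what else could be added? They also ask how to verify a loop over $f(x)$ when only a specification of $f$ is known.

**Regularity preserving functions.** The usual way to obtain decidability is to require that preimages of regular languages be effectively regular. Chen, Hague, Lin, Rümmer and Wu [7] asked which operations can be added to a string solver, and proved this condition sufficient for loop-free programs. It holds for polyregular functions [3, 5] and for the larger class of expregular functions [9]. Cadilhac, Carton and Paperman [6] studied the analogous property, called *continuity*, for other varieties of languages. They observed that the continuous functions form the largest composition-closed class with a prescribed variety of tests [6, Proposition 2.2]. These results do not say that decidability requires any form of continuity.

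**Maximal decidable logics.** Converses are known for classes of languages. Zetzsche, Kuske and Lohrey [15] proved that any non-regular language generates the arithmetical hierarchy under Boolean operations and rational relations, and [4] gives an analogue for infinite words. We borrow their idea of using Myhill–Nerode classes as an infinite supply of names. Their closure operations can guess a word, which for-programs cannot do, and the answer for programs is different. For instance, the function that outputs a word as long as the longer of two arguments is not regularity preserving, but it can be added to for-programs. A parity test can also be added. Adding both makes verification undecidable.

**Contributions.** Our main result, Theorem 3, is a necessary and sufficient condition for a library to have decidable verification. It applies to arbitrary total functions over an infinite alphabet, with no assumption on their growth or on how they are computed. The condition is effective continuity for the languages determined by a set $S$ of finite simple groups and an algebra of character predicates.

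We draw four consequences for finitely supported functions, which are those that distinguish only finitely many characters.

1. If booleans may be reset, as proposed in [12], then effective regularity preservation is necessary as well as sufficient (Corollary 11). Necessity fails if library calls are kept outside of loops (Proposition 15).
2. In the original language there is no largest decidable extension. Each recursively enumerable, division-closed $S$ gives a maximal one, and these cover all decidable libraries (Theorem 12).
3. A repetition-free iterator over tuples of positions can be added if and only if it is polyregular (Theorem 13).
4. Verification from regular contracts, with calls treated as independent choices, is decidable. It is complete exactly for the libraries that are continuous for some $S$ (Theorem 14). This answers the question of [12] on modular verification.

The algebraic tools are classical. We use the Krohn–Rhodes theorem [11], and block products as in the study of group quantifiers [1, 13].

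**Outline.** Section 2 presents the language, and Section 3 states the characterisation. We prove sufficiency in Section 4 and necessity in Section 5. Section 6 describes the maximal libraries and the iterators, Section 7 treats contracts, and Section 8 concludes.

## 2 For-Programs with Libraries

As in [12], the alphabet is a countably infinite set $\mathcal D$. We identify finite alphabets with subsets of $\mathcal D$. Nested words are defined by $W_0=\mathcal D$ and $W_{n+1}=W_n^*$.

A *library* $\mathcal F$ is a finite or infinite sequence of total functions $\mathcal D^*\to\mathcal D^*$, named by their indices. An *$\mathcal F$-program* is a for-program of [12] that may call these functions. The library is *verifiable* if validity of first-order Hoare triples is decidable for $\mathcal F$-programs of type $W_1\to W_1$.

The following example combines the two functions from the introduction. It tests the non-regular property $|u|>|v|$.

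```python
def longer(u, v):
    x = u + u
    y = v + v + "a"
    return even(maxlen(x, y))
```

**Syntax.** We reason about the following *core* of the language:

$$
\begin{aligned}
s ::={}& \mathsf{skip}\mid \mathsf{yield}\ x\mid b\leftarrow\mathsf{true}\mid s;s\mid \mathsf{if}\ \mathit{cond}\ \mathsf{then}\ s\ \mathsf{else}\ s\\
&\mid \mathsf{let\ mut}\ b=\mathsf{false}\ \mathsf{in}\ s\mid \mathsf{let}\ x=o\ \mathsf{in}\ s\\
&\mid \mathsf{for}^{\to}(i,y)\ \mathsf{in}\ x\ \mathsf{do}\ s\mid \mathsf{for}^{\leftarrow}(i,y)\ \mathsf{in}\ x\ \mathsf{do}\ s\\
o ::={}& c\mid f(x)\mid g((x_1,\bar\imath_1),\dots,(x_m,\bar\imath_m))\\
\mathit{cond} ::={}& b\mid i\le j\mid x=c
\end{aligned}
$$

Here $c$ is a character, $b$ is a boolean variable, $x,y$ are immutable nested words, and $f$ is a library function. A loop over $x$ binds an index $i$, which is *attached* to $x$, and the item $y$ at that index. Only indices attached to the same variable can be compared. An auxiliary function $g$ receives nested words together with indices attached to them, and returns the list of items that its body yields. There is no recursion, no shadowing, and no boolean argument.

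Every program of [12] translates into the core. Starting with the outermost loops, name the list of each loop with a $\mathsf{let}$, and replace all occurrences of that expression in the loop body by the new name. This is sound because list expressions contain no boolean variables and names are not shadowed. Every index is now attached to a variable. Then name the remaining subexpressions. Implement list constructors, list constants and comparisons with list constants by auxiliary functions, and boolean connectives by nested conditionals. Finally, represent returned booleans and characters by lists, and replace $\mathsf{return}$ by a flag, as in [12, Section 4]. We use the full syntax when writing programs.

**Encodings.** The next lemma lets us treat functions with several or nested arguments as string-to-string functions. An index can be passed to such a function by marking the corresponding item.

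**Lemma 1.** *For every $n\ge1$, there are library-free programs $\mathsf{enc}_n:W_n\to W_1$ and $\mathsf{dec}_n:W_1\to W_n$ such that $\mathsf{dec}_n\circ\mathsf{enc}_n$ is the identity.*

*Proof.* For $n=2$, replace `#` by `%0` and `%` by `%1` in each word, put `#` in front of it, and concatenate. For each `#`, the decoder yields the maximal `#`-free factor that follows, with the replacement undone. Undoing it only requires looking at the previous letter. For $n+1$, apply $\mathsf{enc}_n$ to every item and then apply $\mathsf{enc}_2$. ∎

**Supports.** Following [12], a function is *supported* by $A\subseteq\mathcal D$ if it commutes with the letterwise application of every $r:\mathcal D\to\mathcal D$ such that $r^{-1}(a)=\{a\}$ for all $a\in A$. A library is *finitely supported* if each of its functions has a finite support. This covers polymorphic list functions. It also covers all functions between finite alphabets, which we extend by returning $\varepsilon$ on other inputs. In statements about algorithms, we assume that supports are computable from names, which is automatic for finite libraries. A program is supported by its constants together with the supports of the functions it calls.

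## 3 Continuous Libraries

A monoid *divides* another if it is a homomorphic image of one of its subsemigroups. Throughout, $S$ is a set of finite simple groups, up to isomorphism, that is *division-closed*: it contains every simple group dividing one of its members. An *$S$-monoid* is a finite monoid all of whose simple group divisors are in $S$. We write $\mathsf{All}$ for the set of all finite simple groups.

The letter $\mathcal B$ denotes a Boolean algebra of subsets of $\mathcal D$ that contains the singletons. As for symbolic automata [10], it is *effective* if its members have finite codes for which singletons and Boolean operations are computable and emptiness is decidable. The least such algebra, $\mathcal B_0$, consists of the finite and cofinite sets.

**Definition 2.** An *$(S,\mathcal B)$-language* is a set $h^{-1}(U)$, where $h:\mathcal D^*\to M$ is a morphism to an $S$-monoid, $U\subseteq M$, and each set $h^{-1}(m)\cap\mathcal D$ belongs to $\mathcal B$. The triple $(M,h,U)$ is a *presentation* of the language.

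A library is *$(S,\mathcal B)$-continuous* if preimages of $(S,\mathcal B)$-languages under its functions are $(S,\mathcal B)$-languages. It is *effectively* so if $\mathcal B$ is effective and a presentation of the preimage can be computed from the name of the function and a presentation of the language.

We omit $\mathcal B$ when it is $\mathcal B_0$, and we call the $\mathsf{All}$-languages *regular*. By the theorems of Schützenberger and of McNaughton and Papert, the $\emptyset$-languages are effectively the first-order definable ones [13].

**Theorem 3.** *For every library $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ is verifiable.*
2. *The valid first-order Hoare triples of $\mathcal F$-programs are recursively enumerable.*
3. *$\mathcal F$ is effectively $(S,\mathcal B)$-continuous for some $S$ and $\mathcal B$.*

*In that case, $S$ can be chosen recursively enumerable. If $\mathcal F$ is finitely supported, one can also take $\mathcal B=\mathcal B_0$.*

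Table 1 gives examples, in which numbers stand for lengths of words.

| Function | Effectively $S$-continuous for |
|---|---|
| $n!$ | every $S$ |
| $\max(m,n)$, and $\lfloor\sqrt n\rfloor$ | exactly $S=\emptyset$ |
| parity of $n$ | exactly the $S$ containing $\mathbb Z_2$ |
| an expregular function | at least $S=\mathsf{All}$, by [9, Theorem 1.1] |
| the binary expansion of $n$ | no $S$ |

*Table 1: Some library functions.*

The entries follow from one observation. A condition on lengths is an $S$-language if and only if it is ultimately periodic and $\mathbb Z_p\in S$ for every prime $p$ dividing its least period. For example, $\max(m,n)\ge k$ is a first-order property for fixed $k$. But a nonempty $S$ contains some $\mathbb Z_p$, and when $m\equiv0$ and $n\equiv1$ modulo $p$, the number $\max(m,n)$ is divisible by $p$ if and only if $m>n$. For the last row, the preimage of $10^*$ is the set of powers of two.

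## 4 From Continuity to Verification

The procedure of [12] compiles a program into a first-order interpretation. A library function need not have one, so we pull the postcondition back through the program directly. We do this for a nondeterministic semantics, which will also serve for contracts. Fix $S$ and an effective $\mathcal B$.

### 4.1 Observers

Consider the types built from $\mathcal D$ and finite sets using products and lists. An *observer* on a type is a map to a finite set, of the following form.

- On a finite set, it is any map.
- On $\mathcal D$, it is a map whose fibres belong to $\mathcal B$.
- On $X\times Y$, it is $(x,y)\mapsto t(\alpha(x),\beta(y))$, where $\alpha,\beta$ are observers and $t$ is any table.
- On $X^*$, it is $[x_1,\dots,x_n]\mapsto t(\alpha(x_1)\cdots\alpha(x_n))$, where $\alpha$ is an observer with values in an $S$-monoid and $t$ is any table.

Observers have finite descriptions. To combine them, we need closure properties of $S$-monoids under two constructions.

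The *block product* $N\square M$ is the set $N^{M\times M}\times M$ with multiplication

$$(F,m)(F',m')=\big((p,q)\mapsto F(p,m'q)\,F'(pm,q),\ mm'\big).$$

For a finite partial order $V$, an *effect* is a subset of $V\times N\times V$. The product of effects $e,e'$ consists of the triples $(\nu,nn',\nu'')$ such that $(\nu,n,\nu')\in e$ and $(\nu',n',\nu'')\in e'$ for some $\nu'$. An effect is *deterministic* if every $\nu$ starts exactly one triple $(\nu,n,\nu')$, and this triple satisfies $\nu\le\nu'$.

**Lemma 4.** *If $M$ and $N$ are $S$-monoids, then so are $M\times N$, the opposite of $N$, the block product $N\square M$, and the monoid of deterministic effects over $V$ and $N$.*

The proof is in the appendix. By induction on types, it follows that a function of finitely many observers is an observer. It is also immediate from the definition that observers are closed under precomposition with projections, constants, maps between finite sets, and pairings and itemwise applications of such maps.

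A map from $\mathcal D^*$ to a finite set is an observer exactly when its fibres are $(S,\mathcal B)$-languages. Hence $f$ is continuous if and only if $\gamma\circ f$ is an observer for every observer $\gamma$, and this equivalence is effective.

For $w\in X^*$, let $w^{(i)}\in(X\times\{0,1\})^*$ be $w$ with position $i$ marked.

**Lemma 5.** *Let $\alpha$ be an observer on $(X\times\{0,1\})^*$ with values in an $S$-monoid $N$. Then*

$$w\mapsto\alpha(w^{(1)})\cdots\alpha(w^{(|w|)})$$

*is an observer, computable from $\alpha$. The same holds for the product in reverse order.*

*Proof.* Write $\alpha(z)=t(\gamma(z_1)\cdots\gamma(z_n))$, where $\gamma$ has values in $M$. Send $x\in X$ to $(F_x,\gamma(x,0))\in N\square M$, where $F_x(p,q)=t(p\,\gamma(x,1)\,q)$. This is an observer. Let $w=[x_1,\dots,x_n]$ and $m_i=\gamma(x_i,0)$. Multiply the images of the items of $w$, and evaluate the first component at $(1,1)$. The result is

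$$\prod_{i=1}^n F_{x_i}(m_1\cdots m_{i-1},\,m_{i+1}\cdots m_n)=\prod_{i=1}^n\alpha(w^{(i)}).$$

For the reverse order, use the opposite of $N$. ∎

### 4.2 The Pullback

An *implementation* $R$ assigns a relation $R_f\subseteq\mathcal D^*\times\mathcal D^*$ to each library name $f$. Every executed call $f(u)$ independently chooses a result $v$ with $(u,v)\in R_f$. A core program $P$ thus defines a relation $P^R$. For a relation $T$ and an observer $\beta$, write

$$\beta[T](u)=\{\beta(v):(u,v)\in T\}.$$

A set-valued observer is *sharp* if its table contains only singletons.

**Proposition 6.** *There is an algorithm that takes a core program $P$ and an observer $\beta$ on $\mathcal D^*$. It adaptively asks finitely many questions $(f,\gamma)$, where $\gamma$ is an observer on $\mathcal D^*$, and receives set-valued observers as answers. It returns an observer $\alpha$ such that $\alpha=\beta[P^R]$ for every implementation $R$ in which each answer equals the corresponding $\gamma[R_f]$. It works under either of the following assumptions:*

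*(a) $S=\mathsf{All}$. In this case $P$ may also reset booleans.*

*(b) All answers are sharp. In this case $\alpha$ is sharp.*

*Proof.* Consider a statement $s$. Let $V$ be the set of valuations of the booleans in scope, ordered pointwise. An *environment* has one component for each nested-word variable in scope. In the component of a list $x$, every item is annotated with the set of index variables attached to $x$ that point to it. The environment is *well formed* if each index variable marks exactly one item.

Let $\eta$ be an observer on the type of items yielded by $s$, with values in an $S$-monoid $N$. We construct an observer $\langle s\rangle_\eta$ from environments to effects. On a well-formed environment, it returns the set of triples

$$(\nu,\ \eta(y_1)\cdots\eta(y_k),\ \nu')$$

such that some run of $s$ starts in $\nu$, yields $y_1,\dots,y_k$, and ends in $\nu'$. Under (b), its table will contain only deterministic effects. In both cases, its values therefore lie in an $S$-monoid. We proceed by induction on the order of function definitions, and then on statements.

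*Basic statements.* The effects of $\mathsf{skip}$ and of a boolean assignment are constant. The effect of $\mathsf{yield}\ x$ is determined by the value of $\eta$ on $x$ with its marks erased. For a sequence, multiply the two effects. For $\mathsf{let\ mut}\ b$, keep the triples that start with $b$ false, and forget $b$.

*Conditionals.* For each $\nu$, take the triples starting in $\nu$ from the selected branch. A condition $b$ is read from $\nu$. A condition $x=c$ is an observer because $\{c\}\in\mathcal B$. For $i\le j$, it suffices to know the marks of the first item marked by $i$ or $j$. These are computed in a monoid where $mm'=m$ for all $m\ne1$, and such a monoid has only trivial subgroups.

*Definitions.* Consider $\mathsf{let}\ x=o\ \mathsf{in}\ s'$. By induction,

$$\langle s'\rangle_\eta(\rho,x)=t(\delta(\rho),\gamma(x))$$

for observers $\delta$ and $\gamma$. The required effect is the union of $t(\delta(\rho),q)$ over the possible values $q$ of $\gamma$ on the result of $o$. So we need an observer of $\rho$ that returns this set of values.

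If $o$ is a character, the set is constant. If $o=f(x')$, ask the question $(f,\gamma)$ and apply the answer to $x'$ with its marks erased. If $o$ calls an auxiliary function $g$, write $\gamma([y_1,\dots,y_k])=t'(\eta'(y_1)\cdots\eta'(y_k))$. Apply the induction hypothesis to $\eta'$ and the body of $g$, which has no booleans in scope. This gives the set of possible products, to which we apply $t'$. The environment of $g$ is obtained by selecting components of $\rho$ and relabelling marks itemwise, so the result is an observer of $\rho$.

*Loops.* Consider a loop over $x$ with body $s'$, and let $\rho$ consist of the other components of the environment. By induction, iteration $i$ has effect

$$t(\delta(\rho),\gamma(x^{(i)}),\gamma'(y)),$$

where $y$ is the $i$-th item. Now $\gamma'(y)$ is an observer of $x^{(i)}$, by the same kind of monoid as for $i\le j$. Thus, for each fixed value of $\delta$, the effect of an iteration is an observer of $x^{(i)}$. The effect of the loop is the product of these effects in the order of iteration. Apply Lemma 5 once for each value of $\delta$, and select the result using $\delta(\rho)$.

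Under (b), every case produces deterministic effects, since booleans are only set to true and each union has a single term. Finally, $\alpha$ is obtained by treating the main function as a call, with $\gamma=\beta$. ∎

*Proof of (3) ⇒ (1) in Theorem 3.* Let $\beta$ be the observer that evaluates $\psi$. Apply Proposition 6(b), answering $(f,\gamma)$ with $u\mapsto\{\gamma(f(u))\}$. We obtain a presentation $(M,h,U)$ of the inputs that satisfy $\varphi$ and whose output violates $\psi$. The image of $h$ is generated by those $m$ for which $h^{-1}(m)\cap\mathcal D$ is nonempty, so it is computable. The triple is valid if and only if this image avoids $U$. ∎

## 5 From Verification to Continuity

The implication (1) ⇒ (2) is trivial, so it remains to prove (2) ⇒ (3). The *test* defined by a program $P$ is the language $L(P)=\{w:P(w)\ne\varepsilon\}$. Tests are closed under Boolean operations and under preimages by programs. A library is *tame* if every test $L$ has finitely many residuals $u^{-1}L=\{t:ut\in L\}$.

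We show that a library satisfying (2) is tame, and that a tame library is continuous. We then use the enumeration of valid triples to compute preimages.

### 5.1 Infinitely Many Residuals

A program cannot quantify over all suffixes to compare two residuals. We therefore let the input supply the suffixes.

**Lemma 7.** *Given a program $Q$ and a first-order sentence $\theta$ about directed graphs, one can compute a program $P_\theta$ such that, for every library:*

1. *if $L(P_\theta)\neq\emptyset$, then $\theta$ has a finite model;*
2. *if $\theta$ has a finite model and $L(Q)$ has infinitely many residuals, then $L(P_\theta)\ne\emptyset$.*

*Proof.* The program decodes its input into a list $X\in W_3$. The following function defines an equivalence relation $\sim$ on words.

```python
def same(X, u, v):
    for (i, item) in enumerate(X):
        for (j, t) in enumerate(item):
            if (Q(u + t) == "") != (Q(v + t) == ""):
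                return False
    return True
```

Define a finite graph $G_X$. Its vertices are the $\sim$-classes of the words $u$ such that $[u]$ is an item of $X$. There is an edge from the class of $u$ to the class of $v$ if some item $[u',v']$ satisfies $u'\sim u$ and $v'\sim v$.

Each subformula of $\theta$ becomes a boolean function, which takes $X$ and one word for each free variable. Equality is `same`, while the edge relation and the quantifiers are loops over $X$. The program outputs a letter exactly when $G_X$ is nonempty and satisfies $\theta$. This proves (1).

For (2), take a model with vertices $1,\dots,n$, and words $u_1,\dots,u_n$ with distinct residuals. Let $X$ contain $[u_i]$ for each vertex and $[u_i,u_j]$ for each edge. For all $i\ne j$, add an item $[t,t,t]$, where $t$ distinguishes the residuals of $u_i$ and $u_j$. Then $G_X$ is isomorphic to the model, so $\mathsf{enc}_3(X)\in L(P_\theta)$. ∎

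Emptiness of $L(P_\theta)$ is expressed by a Hoare triple. By Trakhtenbrot's theorem [14], the sentences about directed graphs that have no finite model are not recursively enumerable. Hence condition (2) of Theorem 3 implies that $\mathcal F$ is tame.

### 5.2 The Groups of a Library

A finite monoid $M$ is *programmable* if some $\mathcal F$-program maps every word of $M^*$ to its product. Divisors of programmable monoids are programmable: replace each letter by a fixed preimage, multiply, and map the result back, treating the empty word separately. Define

$$S_{\mathcal F}=\{\text{programmable simple groups}\},\qquad \mathcal B_{\mathcal F}=\{L\cap\mathcal D: L\text{ is a test}\}.$$

The first set is division-closed, and the second is a Boolean algebra containing the singletons. If $\mathcal F$ is finitely supported, then $\mathcal B_{\mathcal F}=\mathcal B_0$, because a test treats all letters outside its support alike.

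**Lemma 8.** *If $\mathcal F$ is tame, then its tests are exactly the $(S_{\mathcal F},\mathcal B_{\mathcal F})$-languages. In particular, $\mathcal F$ is $(S_{\mathcal F},\mathcal B_{\mathcal F})$-continuous.*

*Proof.* Let $L$ be a test, with syntactic morphism $h:\mathcal D^*\to M$. The monoid $M$ acts faithfully on the residuals, so it is finite. Finitely many contexts $(x,y)$ therefore separate its elements, and a program can compute $h(w)$ by testing $xwy\in L$ for each of them. It follows that the sets $h^{-1}(m)\cap\mathcal D$ belong to $\mathcal B_{\mathcal F}$. It also follows that $M$ is programmable: replace each letter $m$ by a fixed word in $h^{-1}(m)$, and apply $h$. Thus $M$ is an $S_{\mathcal F}$-monoid.

For the converse, we show that every $S_{\mathcal F}$-monoid is programmable. The Krohn–Rhodes theorem [11] states that a finite monoid divides an iterated wreath product of simple groups that divide it and copies of the flip-flop monoid. The flip-flop has three elements, and its product returns the last factor different from $1$, if there is one. It is clearly programmable.

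It remains to consider a wreath product of programmable monoids $N$ and $M$, where $M$ acts on a finite set $Y$. Its elements are pairs $(F,m)\in N^Y\times M$, and

$$(F_1,m_1)\cdots(F_n,m_n)=\Big(y\mapsto\prod_{i=1}^nF_i(y\cdot m_1\cdots m_{i-1}),\ m_1\cdots m_n\Big).$$

For each of the finitely many $y$, loop over $i$, call the program for $M$ on the prefix before $i$, and yield the $i$-th factor. Then call the program for $N$ on the resulting word. So the wreath product is programmable.

To test an $(S_{\mathcal F},\mathcal B_{\mathcal F})$-language presented by $(M,h,U)$, replace each letter by its image under $h$, multiply, and check membership in $U$. Continuity follows because preimages of tests are tests. ∎

### 5.3 Computing Preimages

We code the members of $\mathcal B_{\mathcal F}$ by programs. A *candidate* consists of a finite monoid $M$, a subset $U\subseteq M$, and programs $(Q_m)_{m\in M}$. It *describes* $P$ if every letter $c$ belongs to $L(Q_m)$ for exactly one $m=h(c)$, and the resulting morphism satisfies $L(P)=h^{-1}(U)$.

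The language $h^{-1}(U)$ need not be first-order definable, so it cannot serve as a precondition. Instead, the input supplies a computation of $h$.

**Lemma 9.** *Given a program $P$ and a candidate, one can compute a first-order Hoare triple that is valid if and only if the candidate describes $P$.*

*Proof.* The program of the triple decodes its input into a list of words. It reports an error if some letter in that list is not accepted by exactly one $Q_m$. Otherwise, it checks whether the list has the form $[c_1m_1,\dots,c_nm_n]$, where $m_0=1$ and $m_i=m_{i-1}h(c_i)$. This check involves only consecutive items. If it succeeds, the program reports an error when the conditions $c_1\cdots c_n\in L(P)$ and $m_n\in U$ disagree. The triple says that no error is ever reported. It has the required meaning because the decoder is surjective. ∎

*Proof of (2) ⇒ (3) in Theorem 3.* By Lemma 7 the library is tame, so Lemma 8 applies. By Lemma 9, the relation "the candidate describes $P$" is recursively enumerable.

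The algebra $\mathcal B_{\mathcal F}$ is effective. Indeed, $L(P)\cap\mathcal D=\emptyset$ is expressed by a triple, and so is $c\in L(P)$ for each letter $c$. Thus emptiness and nonemptiness are both recursively enumerable.

The set $S_{\mathcal F}$ is recursively enumerable. The *word problem* of a simple group $G$ is the set of words in $G^*$ with product $1$. As a language over $\mathcal D$, its syntactic monoid is $G$ with a zero adjoined. By Lemma 8, we have $G\in S_{\mathcal F}$ if and only if the corresponding candidate describes some program.

Now take a name $f$ and a presentation of an $(S_{\mathcal F},\mathcal B_{\mathcal F})$-language $L$. Search for a program $P$ described by this presentation. Then search for a candidate that describes $P\circ f$ and whose monoid is an $S_{\mathcal F}$-monoid. Both searches terminate by Lemma 8, and the second one returns a presentation of $f^{-1}(L)$.

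If $\mathcal F$ is finitely supported, a code is converted to an explicit finite or cofinite set by testing the letters of its support and one further letter. ∎

**Corollary 11.** *Suppose that programs may reset booleans to false. Then a finitely supported library is verifiable if and only if it is effectively regularity preserving.*

*Proof.* Sufficiency follows from Proposition 6(a). The proofs of this section apply unchanged to the larger language. In it, a loop can keep a running product in boolean variables, so $S_{\mathcal F}=\mathsf{All}$. ∎

## 6 Maximal Libraries

Let $\mathsf{Cont}(S)$ be the class of finitely supported $S$-continuous functions. Let $\mathsf{Cont}_{\mathrm{eff}}(S)$ consist of those that are effectively $S$-continuous.

**Theorem 12.**

1. *A finitely supported library is tame if and only if it is contained in some $\mathsf{Cont}(S)$.*
2. *Every finite subset of $\mathsf{Cont}_{\mathrm{eff}}(S)$ is verifiable. Every finitely supported verifiable library is contained in $\mathsf{Cont}_{\mathrm{eff}}(S)$ for some recursively enumerable $S$.*
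3. *For every $S$, some function $\mathsf{lock}_S\in\mathsf{Cont}(S)$ belongs to no $\mathsf{Cont}(S')$ with $S'\ne S$. If $S$ is recursively enumerable, then $\mathsf{lock}_S\in\mathsf{Cont}_{\mathrm{eff}}(S)$.*

*Consequently, for recursively enumerable $S$ and finitely supported $g$, the library $\{\mathsf{lock}_S,g\}$ is verifiable if and only if $g\in\mathsf{Cont}_{\mathrm{eff}}(S)$. These classes are therefore pairwise incomparable. Each is maximal among the classes of finitely supported functions all of whose finite subsets are verifiable.*

*Proof.* Item 1 follows from Lemma 8 and Proposition 6(b), whose answers need not be computable. Item 2 follows from Theorem 3. The consequences follow from items 2 and 3, so we prove item 3.

Enumerate all morphisms $h_1,h_2,\dots$ from $\{0,1\}^*$ to $S$-monoids, computably if $S$ is recursively enumerable. Write $u\equiv_n v$ if $h_j(u)=h_j(v)$ for all $j\le n$. The $S$-languages contained in $\{0,1\}^*$ are exactly the unions of $\equiv_n$-classes, for some $n$. For $u\ne v$, let $d(u,v)$ be the least $j$ with $h_j(u)\ne h_j(v)$. It exists because singletons are first-order definable. For $u,v\in\{0,1\}^*$, put

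$$\mathsf{lock}_S(u\#v\#a^n)=\begin{cases}u&\text{if }u\equiv_n v,\\ v&\text{otherwise.}\end{cases}$$

On other inputs the function returns $\varepsilon$. It is supported by $\{0,1,\#,a\}$.

*The function is $S$-continuous.* It suffices to show that each $h_k\circ\mathsf{lock}_S$ is an observer. If $h_k(u)=h_k(v)$, its value is this common element. Otherwise $d(u,v)\le k$, and the function returns $u$ exactly when $\min(n,k)<d(u,v)$. So the value is determined by well-formedness of the input, by $\min(n,k)$, and by $h_j(u)$ and $h_j(v)$ for $j\le k$. All of these are observers of the input by Proposition 6(b), since library-free programs extract $u$, $v$ and $a^n$. The construction is effective if the enumeration is.

Now suppose that $\mathsf{lock}_S$ is $S'$-continuous. We show that $S$ and $S'$ have the same languages over $\{0,1\}$.

*Every such $S$-language is an $S'$-language.* For fixed $v$ and $n$, the $\equiv_n$-class of $v$ is

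$$\{v\}\cup\{u\in\{0,1\}^*:\mathsf{lock}_S(u\#v\#a^n)\ne v\}.$$

This is an $S'$-language by continuity, and $\equiv_n$ has finitely many classes.

*Every such $S'$-language is an $S$-language.* Suppose that $K\subseteq\{0,1\}^*$ is a counterexample. For every $n$, there are $u\in K$ and $v\notin K$ with $u\equiv_n v$. The residual of $\mathsf{lock}_S^{-1}(K)$ by $u\#v\#$ contains $a^m$ exactly when $m<d(u,v)$. These thresholds are finite and unbounded. So the preimage has infinitely many residuals, contradicting $S'$-continuity.

Finally, let $G=\{g_1,\dots,g_r\}$ be a simple group, and code $g_j$ by $1^j0$. The word problem of $G$ and its coded version are preimages of each other under library-free programs. Hence the coded version is an $S$-language if and only if $G\in S$, and likewise for $S'$. We conclude that $S=S'$. ∎

**New loops.** These classes contain functions that are far from polyregular. No such freedom exists for ways of iterating over a word.

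Fix a finite alphabet $\Sigma$, a finite set $T$ of tags, and an arity $k$. An *iterator* $E$ maps each $w\in\Sigma^*$ to a repetition-free list of elements of $T\times\{1,\dots,|w|\}^k$. Up to tags, these are the enumerators of [5]. One example is the list of pairs $(i,|w|+1-i)$. Another is the sequence of configurations of any terminating deterministic program whose memory consists of finitely many booleans and mutable indices.

A loop over $E$ should also work on lists whose items carry extra data, so we model it by the following library $\mathcal F_E$. For each $\Delta=\{1,\dots,m\}$, it contains a function $E_\Delta$. Given $z\in(\Sigma\times\Delta)^*$ with first projection $w$, this function outputs one block for each $(t,\bar\imath)$ in $E(w)$, in order. The block is the tag $t$ followed by a copy of $z$ with $\bar\imath$ marked.

**Theorem 13.** *For every iterator $E$, the following are equivalent.*

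1. *$\mathcal F_E$ is verifiable.*
2. *Membership in $E(w)$ and the order of $E(w)$ are definable in monadic second-order logic (MSO) over $w$.*
3. *Every function $E_\Delta$ is polyregular.*

*Proof.* Both (1) and (3) imply that $\mathcal F_E$ is tame. For (3), this follows from Theorem 12(1), because polyregular functions are regularity preserving [3, Theorem 1.7].

Assume tameness, and use $\Delta$ to mark two tuples $\bar\imath$ and $\bar\jmath$ in the input. A program can recognise the block of $(t,\bar\imath)$ in the output of $E_\Delta$: it has tag $t$, and its new marks coincide with the input marks for $\bar\imath$. So the property "$(t,\bar\imath)$ and $(t',\bar\jmath)$ both occur, the former no later than the latter" is a test. It is regular, hence MSO-definable. This gives (2).

Assume (2). Then $E_\Delta$ is a string-to-string MSO interpretation, computable from $\Delta$. An output position is an element of $E(w)$ together with a position in its block. Such interpretations are polyregular [5, Theorem 7], and preimages of regular languages under them are effectively regular [9, Theorem 1.1]. This gives (3), and gives (1) by Theorem 3. ∎

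## 7 Modular Verification

A *contract* $\{K\}\,f\,\{K'\}$ consists of a library name and two regular languages. It is *true* if $f(K)\subseteq K'$. A finite set $\mathcal C$ of contracts defines an implementation $R^{\mathcal C}$, in which a call $f(u)$ may return any word that belongs to $K'$ for every contract $\{K\}\,f\,\{K'\}$ with $u\in K$.

A triple about a core program *follows from* $\mathcal C$ if it holds for all runs under $R^{\mathcal C}$. If the contracts are true, such a triple is valid. Note that loops whose indices are compared range over the same variable in a core program, so they see the same result of a call.

**Theorem 14.**

1. *It is decidable whether a triple about a core program follows from a finite set of contracts.*
2. *If $\mathcal F\subseteq\mathsf{Cont}(S)$, then every valid triple about a core $\mathcal F$-program follows from finitely many true contracts made of $S$-languages. These can be computed if $\mathcal F$ is effectively $S$-continuous.*
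3. *If $\mathcal F$ is finitely supported and every such valid triple follows from finitely many true contracts, then $\mathcal F\subseteq\mathsf{Cont}(S)$ for some $S$.*
4. *It is undecidable whether a triple is valid for every function satisfying given contracts, even with one library name and no contracts.*

*Proof.* For item 1, the set $\gamma[R_f^{\mathcal C}](u)$ depends only on which preconditions contain $u$. It is the image under $\gamma$ of the intersection of the corresponding postconditions, and can be computed by emptiness tests. So we can answer every question in Proposition 6(a), and finish with one more emptiness test.

For item 2, let $\beta$ evaluate the postcondition, and run Proposition 6(b) with the answers given by $\mathcal F$. For each question $(f,\gamma)$ and each value $q$ of $\gamma$, add to $\mathcal C$ the true contract

$$\{(\gamma\circ f)^{-1}(q)\}\ f\ \{\gamma^{-1}(q)\}.$$

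Then $\gamma[R_f^{\mathcal C}](u)=\{\gamma(f(u))\}$ for every question. So the same answers are correct for $R^{\mathcal C}$, and the returned observer is correct for both implementations. Every run under the contracts therefore agrees with the actual run on the postcondition.

For item 3, take a program $P$. Consider the core program that runs $P$ twice on its input and reports an error if exactly one result is empty. It never reports an error, and this follows from some true contracts $\mathcal C$. Since calls choose independently, no input has both an empty and a nonempty result under $R^{\mathcal C}$. The actual result is among the possible ones. Hence $L(P)$ is the set of inputs with a nonempty result under $R^{\mathcal C}$, which is regular by Proposition 6(a). So $\mathcal F$ is tame, and Theorem 12(1) applies.

For item 4, apply Lemma 7 to the program $Q$ that just calls $f$. Then $L(P_\theta)$ is empty for every function $f$ if and only if $\theta$ has no finite model. ∎

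Library-free for-programs are effectively $\emptyset$-continuous by Proposition 6. So in any valid triple, string-to-string subroutines can be replaced by computable first-order contracts, even when they are called inside loops or their results are iterated over. Each contract is a triple of the kind decided in [12]. Item 4 explains why calls must be treated as independent: using the fact that equal arguments give equal results already makes the problem undecidable.

## 8 Conclusion

We have shown that a library can be added to for-programs exactly when it is effectively continuous for some set of finite simple groups and some algebra of character predicates. In particular, whenever any complete verifier exists, computing preimages gives one.

**Language design.** The choice between first-order and monadic second-order logic determines which libraries are available. Monotone booleans allow maxima and square roots of lengths. Resettable booleans exclude these, and are compatible with all expregular functions.

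**Complexity.** Our results concern decidability. The block product in Lemma 5 may cost an exponential for each loop. It would be useful to find small contracts, for example by refining them from counterexamples.

**Other data.** Our argument covers nested lists of bounded depth. It relies on the Krohn–Rhodes theorem, and we do not know the corresponding classification for trees of unbounded depth.

## A Appendix

*Proof of Lemma 4.* We use two standard facts. A simple group that divides a finite monoid divides one of its subgroups. A simple group that divides a finite group $G$ divides the kernel or the image of any morphism defined on $G$. It therefore suffices to give, for each subgroup $G$, a morphism whose kernel and image embed in $S$-monoids.

For $M\times N$, project to $M$; the kernel embeds in $N$. For opposites, every group is isomorphic to its opposite.

Let $G$ be a subgroup of $N\square M$ with identity $(E,e)$, and project to $M$. The kernel consists of elements $(F,e)$. Sending such an element to $(p,q)\mapsto F(pe,eq)$ is a morphism to $N^{M\times M}$. It is injective, because $(F,e)=(E,e)(F,e)(E,e)$ gives

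$$F(p,q)=E(p,eq)\,F(pe,eq)\,E(pe,q).$$

Finally, let $G$ be a group of deterministic effects with identity $E$. Write the triples of an effect $e$ as $(\nu,n_e(\nu),\sigma_e(\nu))$. If $e'$ is the inverse of $e$, then

$$\sigma_E(\nu)\le\sigma_e(\sigma_E(\nu))=\sigma_e(\nu)\le\sigma_{e'}(\sigma_e(\nu))=\sigma_E(\nu).$$

So all elements of $G$ have the same idempotent map $\sigma$. Then $e\mapsto(n_e(\nu))_{\nu\in\sigma(V)}$ is a morphism to a power of $N$. It is injective because $n_e(\nu)=n_E(\nu)\,n_e(\sigma(\nu))$. ∎

We finish by showing that necessity depends on calling the library inside loops. A *straight-line program* has input $x_0$ and a sequence of assignments, the last of which is its output. Each assignment is either $x_j:=f(x_i)$ with $i<j$, or $x_j:=P_j(x_0,\dots,x_{j-1})$ with $P_j$ library-free.

**Proposition 15.** *There is a computable set $Z\subseteq\mathbb N$, not ultimately periodic, with the following property. Let $f(w)=a$ if $|w|\in Z$, and $f(w)=\varepsilon$ otherwise. Then Hoare triples are decidable for straight-line programs over $f$, even if the programs $P_j$ may reset booleans.*

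*Proof.* Take a triple, and guess the answers $b_1,\dots,b_r\in\{0,1\}$ of its calls. Once the calls are replaced by these answers, their arguments and the final output become library-free functions of the input. Let $p_j(w)$ be the length of the $j$-th argument. Let $K$ be the regular set of inputs that violate the modified triple. The original triple is invalid if and only if, for some guess, the following *system* has a solution:

$$w\in K,\qquad p_j(w)\in Z\iff b_j=1\quad(1\le j\le r).$$

We may restrict $w$ to a finite alphabet, consisting of the constants involved and one more letter. Each $p_j$ is the length of a polyregular function, so it is effectively computed by a weighted automaton over $\mathbb Z$ [8]. Such functions are effectively closed under differences and pointwise products, include characteristic functions of regular languages, and have a decidable zeroness problem [2]. Moreover, each set $\{w:p_j(w)=n\}$ is effectively regular.

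We construct $Z$ in stages, one for each system in an effective enumeration. Suppose that $Z\cap[0,N]$ has been fixed. A word $w$ solves the current system for some extension of this finite part exactly when:

- $w\in K$, and every value $p_j(w)\le N$ has the prescribed membership in $Z$;
- $\prod_{b_j\ne b_k}(p_j(w)-p_k(w))\ne0$.

The first condition is regular, so the existence of such a word is decidable. If there is one, find it and extend the finite part so that it becomes a solution. If there is none, the system has no solution whatever happens later. To end the stage, let $N'$ be the current bound, exclude $N'+1,\dots,2N'+1$ from $Z$, and include $2N'+2$.

The set $Z$ is computable and infinite, and it has unbounded gaps, so it is not ultimately periodic. To decide whether a system has a solution, run the construction until its stage. ∎
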